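# Lower bounds for focused model selection near a flat dose response curve

Claude

*Autonomous unpublished manuscript*

**Abstract**

The focused information criterion for quantile regression rests on an asymptotically unbiased estimate of mean squared error. We ask whether such an estimate exists in the Hill model when the drug effect is of order $n^{-1/2}$. Consider i.i.d. errors, a fixed design with at least four doses, and two estimators of the area under the curve whose asymptotic means differ. Under mild regularity conditions, no criterion with finite asymptotic variance is asymptotically unbiased for the difference of their mean squared errors. On a bounded local neighbourhood, the logarithm of the smallest variance compatible with bias $\varepsilon$ has exact order $\varepsilon^{-1/p}\log(1/\varepsilon)$, where the integer $p$ is determined by the two estimators. If neither estimator dominates, the asymptotic minimax regret for choosing between them from $M$ independent trials has exact order $(\log\log M/\log M)^p$. For a known Hill slope of at least one, a conformal modulus gives the exact asymptotic cost of estimating the curve with small bias. For estimators whose means differ at a flat curve, it also gives the number of doses that restores a polynomial regret.

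Keywords and Phrases: quantile regression, focused information criterion, weak identification, minimax lower bound, optimal design

AMS Subject Classification: 62J02, 62C20, 62K05

## 1 Introduction

The focused information criterion (FIC) of Claeskens and Hjort (2003) compares models through estimates of the mean squared error (MSE) with which they estimate a given target [see Claeskens and Hjort (2026) for a survey]. Behl, Claeskens and Dette (2014) developed it for nonlinear quantile regression. Their leading example is the Hill model with its Michaelis–Menten and EMAX sub-models, and their targets include the area under the curve (AUC). They prove asymptotic normality under local alternatives. From this they derive a criterion which, before truncation, is asymptotically unbiased for differences of MSEs.

Our starting point is a remark in that paper. If the maximal effect in the Hill model is zero, then the curve is flat and two parameters disappear. Behl et al. (2014) therefore require identifiability only at the centre of the local neighbourhood. It is natural to try to drop this last requirement, because effects of the size of a few standard errors are common in dose finding [see Dette et al. (2015) for the associated testing problem]. There is also reason for hope. With four doses the AUC is a Lipschitz function of the quantiles at those doses, so it remains estimable at rate $n^{-1/2}$ near a flat curve.

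Related difficulties are known for estimators. Andrews and Cheng (2012) derived limit laws under weak identification. Hirano and Porter (2012) ruled out locally unbiased estimators of nondifferentiable functionals, and Kaji (2021) obtained impossibility results for weakly identified parameters. Doss and Sethuraman (1989) and Liu and Brown (1993) showed that the variance diverges as the bias is reduced when no unbiased estimator exists. These impossibility results are qualitative. Derumigny and Schmidt-Hieber (2023) give quantitative trade-offs in nonparametric and sparse models. We know of no work that determines the trade-off for a dose response model, or its consequences for model selection.

In the present paper we show that the requirement cannot be dropped, whatever criterion is used, and we determine how much can be recovered. In particular, for a fixed design, the better of two estimators can be learned from $M$ trials only at a logarithmic rate, provided their means differ and neither dominates. An unbiased criterion would give the rate $M^{-1/2}$. The conclusions depend on the two estimators only through one integer, so no explicit formula for the law of a nonlinear fit is needed.

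Several tools are borrowed. The use of polynomial approximation and Hermite polynomials for nonsmooth functionals follows Lepski et al. (1999) and Cai and Low (2011), where the rate $\log\log M/\log M$ appears for an average of absolute values. The passage from a bias–variance bound to a pair of priors follows Polyanskiy and Wu (2019). The conformal map of Section 3.2 and the resulting exponents are classical in rational approximation and quadrature [see Gonchar (1978) or Hale and Trefethen (2008)].

Section 2 describes the setting. Section 3 gives a general inequality and applies it to estimators of the curve. Criteria are treated in Section 4 and selection rules in Section 5. Limitations are discussed in Section 6, and technical steps are proved in Section 7.

## 2 Preliminaries

For doses $x\in[0,1]$, let the $\tau$-quantile of the response follow the Hill model

$$g(x;\beta)=\beta_4+\beta_1\varphi(x;\beta_2,\beta_3),\qquad \varphi(x;s,\gamma)=\frac{x^\gamma}{s^\gamma+x^\gamma}.$$

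The following assumptions hold throughout.

(C1) The design $\xi$ has $k$ distinct doses $x_1,\dots,x_k$. The proportion of the $n$ observations taken at $x_j$ tends to $w_j>0$.

(C2) The errors are i.i.d. with $\tau$-quantile zero. Their density $f$ is absolutely continuous, satisfies $f(0)>0$, and has finite Fisher information $I$ for location.

The density may be known to the statistician, which only strengthens the lower bounds. Put $\sigma^2=\tau(1-\tau)/f(0)^2$. The Cauchy–Schwarz inequality gives $\sigma^{-2}\le I$. We consider the local alternatives

$$\beta=\Big(\frac{\delta_1}{\sqrt n},\,s,\,\gamma,\,\frac{\delta_0}{\sqrt n}\Big),\qquad \eta=(\delta_0,\delta_1,s,\gamma)\in\Omega=[-R,R]^2\times[a,b]\times\Gamma. \tag{2.1}$$

Here $R>0$, $0<a<b$, and $\Gamma\subset(0,\infty)$ is a compact interval, possibly a single point.

Let $\phi=(\varphi(x_j;s,\gamma))_{j\le k}$, let $\mathbf 1$ be the vector of ones, and put $\theta=\theta(\eta)=\delta_0\mathbf 1+\delta_1\phi$. For any vector we write $\bar\theta=\sum w_j\theta_j$ and $\|\theta\|^2=\sum w_j|\theta_j|^2$. The focus, multiplied by $\sqrt n$, is

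$$\mu(\eta)=\delta_0+\delta_1\alpha(s,\gamma).$$

For the AUC we have $\alpha=\int_0^1\varphi(x;s,\gamma)\,dx$. For the value of the curve at a dose $x$ we have $\alpha=\varphi(x;s,\gamma)$.

A *statistic* is a sequence $T=(T_n)$ of functions of the data that converges in distribution under each $\eta\in\Omega$. As is usual for the FIC, means, biases and variances refer to the limit laws. We say that $T$ has bias at most $\varepsilon$ if this bound holds in absolute value on all of $\Omega$. Its variance at $\theta=0$ is denoted by $v(T)$.

The vector $Z_n$ of sample quantiles at the $k$ doses, multiplied by $\sqrt n$, converges to

$$Z\sim\mathcal N\big(\theta,\sigma^2\operatorname{diag}(1/w_j)\big).$$

In Sections 4 and 5 we compare two candidate estimators of the AUC, subject to the following condition.

(C3) For $l=1,2$, the $l$th candidate, multiplied by $\sqrt n$, converges in distribution to $d_l(Z)$ under each $\eta$. The function $d_l$ is continuous almost everywhere and $E_0d_l(Z)^8\le A$.

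With $d=2(d_2-d_1)$, the difference of the asymptotic MSEs is

$$\Delta(\eta)=\mathrm{MSE}_1-\mathrm{MSE}_2=B(\theta)+\mu(\eta)D(\theta), \tag{2.2}$$

where $B(\theta)=E_\theta\{d_1(Z)^2-d_2(Z)^2\}$ and $D(\theta)=E_\theta d(Z)$. A *criterion* is any statistic used to estimate $\Delta$. The function $D$ is entire, and we expand it as

$$D(\delta_0\mathbf 1+t\phi)=\sum_{j\ge0}D_j(\delta_0;\phi)\,t^j,$$

where $D_j(\delta_0;\cdot)$ is a homogeneous polynomial of degree $j$. Define

$$p=1+\min\{j:\ D_j(\delta_0;\phi)\ne0\text{ for some }|\delta_0|\le R,\ s\in[a,b],\ \gamma\in\Gamma\}. \tag{2.3}$$

Thus $p<\infty$ exactly when the means of the candidates differ somewhere on $\Omega$, and $p=1$ exactly when they differ at a flat curve.

**Example 2.1** Let $k\ge4$. We show in the Appendix that, for any compact range of $(s,\gamma)$ and all real $\delta_0,\delta_1$,

$$\mu=\bar\theta+h_0(\theta-\bar\theta\mathbf 1), \tag{2.4}$$

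where $h_0$ is positively homogeneous of degree one and infinitely differentiable away from the origin. In particular, $\mu$ is a Lipschitz function of $\theta$.

Fit the Hill model, the EMAX model ($\beta_3=1$), the Michaelis–Menten model ($\beta_3=1,\beta_4=0$) or the flat model ($\beta_1=0$) by quantile regression, with $\beta_2\in[a,b]$ and $\beta_3$ in a compact range. As a function of the rescaled fitted values $u\in\mathbb R^k$, the centred check loss is convex and converges to $f(0)(\|u-Z\|^2-\|Z\|^2)/2$ [see Knight (1998)]. Each model corresponds to a closed cone in $\mathbb R^k$, whose nearest point to $Z$ is almost surely unique. The fitted values therefore converge to this point, and (C3) follows from (2.4). If $1\in\Gamma$, the Appendix shows that for every such design

$$p<\infty\ \text{ for the Michaelis–Menten fit against the flat, EMAX or Hill fit.} \tag{2.5}$$

This includes the comparison of the narrow and the full model of Behl et al. (2014).

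A simpler pair, available for every $k$, is the flat model against the model $\beta_1=\beta_4=0$. Here $d_1=\bar Z$, $d_2=0$ and $D(\theta)=-2\bar\theta$, so $p=1$. At a flat curve, $\Delta=\sigma^2-\delta_0^2$.

We use three classical facts [see Timan (1963)]. Let $\mathcal E_\varrho$ be the open ellipse with foci $\pm1$ whose semi-axes sum to $\varrho>1$.

(P1) Let $Q$ be a real polynomial of degree at most $K$ with $|Q|\le1$ on $[-1,1]$. Then its $r$th coefficient is at most $K^r$ in modulus, $|Q'|\le K^2$ on $[-1,1]$, and $|Q|\le\varrho^K$ on $\mathcal E_\varrho$.

(P2) A function that is analytic and bounded by $L$ on $\mathcal E_\varrho$ is, on $[-1,1]$, within $2L\varrho^{-K}/(\varrho-1)$ of a polynomial of degree at most $K$.

(P3) A function on $\mathbb R^k$ with locally Lipschitz derivatives of order $p-1$ is, on any fixed cube, within $O(K^{-p})$ of a polynomial of total degree at most $K$.

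The letters $c$ and $C$ denote positive constants that may change from line to line.

## 3 Asymptotic properties

### 3.1 An inequality for bias and variance

The first result says that a statistic with small bias and moderate variance produces a polynomial approximation in the vector $\phi$. The target is $B+\mu D$. This is either $\Delta$, or the focus itself, for which we put $B=0$ and $D=1$.

**Theorem 3.1** *Let $T$ have bias at most $\varepsilon$ for $B+\mu D$, and let $v=v(T)<\infty$. For each $r\ge1$ and $|\delta_0|\le R$ there is a homogeneous polynomial $\Pi$ of degree $r$ such that, for all integers $K\ge r$,*

$$\sup_{s,\gamma}\big|\Pi(\phi)-\alpha D_{r-1}(\delta_0;\phi)\big|\le\Big(\frac KR\Big)^r\Big\{\varepsilon+(1+\sqrt v)\Big(\frac C{\sqrt K}\Big)^K\Big\}. \tag{3.1}$$

*The constant $C$ depends only on $R$, $I$ and $A$. If the target is $\mu$, $r=1$ and $\delta_0=0$, then $|\Pi(\theta)|\le\sqrt{vI}\,\|\theta\|$ on $\mathbb R^k$.*

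**Proof.** By (C1) and (C2) the experiment is locally asymptotically normal. Its limiting likelihood ratio against $\theta=0$ is

$$L_\theta=\exp\Big(\theta^tG-\frac I2\sum_j w_j\theta_j^2\Big),\qquad G\sim\mathcal N\big(0,I\operatorname{diag}(w_j)\big).$$

Under $\theta=0$, a subsequence of $T_n$ and the scores converges jointly to some $(U,G)$. By Le Cam's third lemma [see van der Vaart (1998), Chapters 6 and 7], the mean of $T$ under $\eta$ is

$$m(\theta)=E[UL_\theta],\qquad \operatorname{Var}U=v. \tag{3.2}$$

Only this representation is used below. For complex $\theta$ we have $E|L_\theta|^2=e^{I\|\theta\|^2}$. Hence $m$ is entire and

$$|m(\theta)-m(0)|\le\sqrt v\,e^{I\|\theta\|^2/2}. \tag{3.3}$$

Since $\sigma^{-2}\le I$, the same argument bounds $|B|$ and $|D|$ by $Ce^{I\|\theta\|^2/2}$.

Fix $(s,\gamma)$, and let $h(t)=\sum h_jt^j$ be the function $m-B-(\delta_0+t\alpha)D$ evaluated at $\delta_0\mathbf 1+t\phi$. On $[-R,R]$ it is the bias, so $|h|\le\varepsilon$ there. Because $\|\phi\|\le1$ and $|\alpha|\le1$, Cauchy's estimate on the circle of radius $\sqrt j$ gives $|h_j|\le(1+\sqrt v)(C/\sqrt j)^j$ for $j\ge1$. Consequently

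$$\sum_{j>K}|h_j|R^j\le(1+\sqrt v)(C/\sqrt K)^K.$$

Applying (P1) to the Taylor polynomial of degree $K$ bounds $|h_r|$ by the right-hand side of (3.1). Moreover,

$$h_r=\Pi(\phi)-\alpha D_{r-1}(\delta_0;\phi),$$

where $\Pi$ is the term of degree $r$ in the expansion of $m-B-\delta_0D$ at $\delta_0\mathbf 1$. This proves (3.1). In the last case of the theorem $\Pi(\theta)=\operatorname{Cov}(U,\theta^tG)$, and the bound is the Cauchy–Schwarz inequality. □

### 3.2 Nearly unbiased estimation of the curve

Fix a slope $\gamma\ge1$ and define

$$H=\pi\,\frac{\int_0^{a^\gamma}\{t(1+t)(a^\gamma-t)(b^\gamma-t)\}^{-1/2}dt}{\int_0^1\{t(1-t)(t+a^\gamma)(t+b^\gamma)\}^{-1/2}dt}. \tag{3.4}$$

In the Appendix we construct a decreasing Lipschitz bijection $y:[0,1]\to[-1,1]$ with two properties, in which $C$ depends only on $a,b,\gamma$.

- For $N\ge1$ and $s\in[a,b]$ there is a polynomial $Q_s$ of degree at most $N$ with

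$$\sup_x|\varphi(x;s,\gamma)-Q_s(y(x))|\le CN^2e^{-NH}. \tag{3.5}$$

- Let $Q$ be a real polynomial of degree at most $N$, with $Q(1)=0$ and $|Q|\le1$ on $[-1,1]$. Then there is a signed measure $\zeta_Q$ such that

$$Q(y(x))=\int_a^b\varphi(x;s,\gamma)\,d\zeta_Q(s),\qquad\|\zeta_Q\|_{TV}\le Ce^{NH}. \tag{3.6}$$

With a known slope the model has three parameters. Around a non-flat curve, the theorem of Kiefer and Wolfowitz (1960) gives a design for which the efficient estimator has no asymptotic bias and variance at most $3/I$ at every dose. Near a flat curve the number 3 must be replaced by $\log(1/\varepsilon)/H$. Such logarithmic growth is otherwise typical of infinite-dimensional classes of analytic functions [see Golubev et al. (1996)].

**Theorem 3.2** *Let $\Gamma=\{\gamma\}$ with $\gamma\ge1$. Let $V_\xi(x,\varepsilon)$ be the infimum of $v(T)$ over statistics with bias at most $\varepsilon$ for the value of the curve at dose $x$. Then, as $\varepsilon\to0$,*

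$$\inf_\xi\ \sup_{x\in[0,1]}V_\xi(x,\varepsilon)=(1+o(1))\,\frac{\log(1/\varepsilon)}{IH},$$

*where the infimum is over designs with any finite number of doses.*

**Proof.** Fix $0<\iota<1$ and a design, and put $N=\lfloor(1-\iota)\log(1/\varepsilon)/H\rfloor$. The functions $P=Q\circ y$ with $\deg Q\le N$ and $Q(1)=0$ form a space of dimension $N$. We identify $P$ with its vector of values at the doses when writing $\|P\|$ or $\Pi(P)$.

This space contains a function with $\sup|P|=1$ and $\|P\|^2\le1/N$. That is clear if a nonzero element vanishes at all doses. Otherwise take an orthonormal basis $P_1,\dots,P_N$. The design average of $\sum_iP_i^2$ is $N$, so $\sum_iP_i(x')^2\ge N$ at some $x'$. A multiple of $\sum_iP_i(x')P_i$ then has the required properties.

Choose $x$ with $|P(x)|=1$. Let $T$ have bias at most $\varepsilon$ at this dose. We may assume $v=v(T)\le N/I$. Theorem 3.1 with $r=1$, $\delta_0=0$ and $K=\lceil\log(1/\varepsilon)\rceil$ gives, for small $\varepsilon$,

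$$\sup_s|\Pi(\phi)-\varphi(x;s,\gamma)|\le C\varepsilon\log(1/\varepsilon).$$

Since $\Pi$ is linear, integration against $\zeta_Q$ yields $|\Pi(P)-P(x)|\le C\varepsilon^\iota\log(1/\varepsilon)$. Therefore

$$1-o(1)\le|\Pi(P)|\le\sqrt{vI/N},$$

uniformly in the design. This is the lower bound $v\ge(1-o(1))N/I$.

For the upper bound take $N=\lceil(1+\iota)\log(1/\varepsilon)/H\rceil$, and use the $D$-optimal design for polynomial regression of degree $N$ in $y(x)$. Estimate the location efficiently at each dose and fit the polynomial by weighted least squares. By the Kiefer–Wolfowitz theorem, each fitted value has variance at most $(N+1)/I$. By the Cauchy–Schwarz inequality, the absolute values of its coefficients sum to at most $\sqrt{N+1}$. Hence (3.5) bounds its bias by $CN^{5/2}e^{-NH}$, which is less than $\varepsilon$ for small $\varepsilon$. Finally let $\iota\to0$. □

Sample quantiles give the same upper bound with $\sigma^2$ in place of $1/I$, without knowledge of $f$. The two constants agree for asymmetric Laplace errors of index $\tau$.

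## 4 The FIC near a flat curve

From now on the focus is the AUC and (C3) holds. Let $V(\varepsilon)$ be the infimum of $v(T)$ over criteria with bias at most $\varepsilon$. In this section the design and the candidates are fixed, and constants may depend on them.

**Theorem 4.1** *Assume $p<\infty$. Then no criterion with $v(T)<\infty$ is unbiased on $\Omega$. If $k\ge4$, then for all small $\varepsilon$*

$$c\,\varepsilon^{-1/p}\log(1/\varepsilon)\le\log V(\varepsilon)\le C\,\varepsilon^{-1/p}\log(1/\varepsilon).$$

*The lower bound holds for every $k$. The upper bound also holds for the maximal variance over $\Omega$.*

**Proof.** By (2.3) there are $\delta_0$ and $\gamma$ such that $q=D_{p-1}(\delta_0;\phi)$ does not vanish identically in $s$. In the variable $u=s^\gamma$, every coordinate of $\phi$ is a rational function. So is every polynomial in $\phi$, including $q$.

In contrast, $\alpha=\int_0^1x^\gamma(x^\gamma+u)^{-1}dx$ is analytic off $[-1,0]$ and, by the Stieltjes inversion formula, has a nonzero jump across $(-1,0)$. It therefore agrees with no rational function on an interval, and the same is true of $\alpha q$.

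The functions $\Pi(\phi)$ with $\Pi$ homogeneous of degree $p$ form a finite-dimensional space. Thus $\alpha q$ has a positive distance from it in the supremum norm on $[a,b]$. Theorem 3.1 with $r=p$ now shows that every criterion with bias at most $\varepsilon$ satisfies

$$\varepsilon+\sqrt{v(T)}\,(C/\sqrt K)^K\ge cK^{-p}\qquad\text{for all }K\ge K_0, \tag{4.1}$$

with $c,C,K_0$ independent of the criterion. If $\varepsilon=0$, letting $K\to\infty$ excludes a finite variance. For small $\varepsilon>0$, take $K=\lfloor(c/(2\varepsilon))^{1/p}\rfloor$. Then $\sqrt{v(T)}\ge\varepsilon(\sqrt K/C)^K$, which is the lower bound.

For the upper bound we extend $\Delta$ to a function of $\theta\in\mathbb R^k$ to which (P3) applies. Write $\theta=\bar\theta\mathbf 1+z$. For $j<p-1$ the coefficients $D_j(\delta_0;\phi)$ vanish for $|\delta_0|\le R$, and by analyticity for all $\delta_0$. Hence, for every real $u$,

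$$D\big(u\mathbf 1+t(\phi-\bar\phi\mathbf 1)\big)=O(t^{p-1})\qquad(t\to0).$$

Let $D^*$ be $D$ minus the terms of degree less than $p-1$ in its Taylor expansion in $z$, with $\bar\theta$ held fixed. The last display shows that these terms vanish on $\theta(\Omega)$. By (2.2) and (2.4), the function

$$F(\theta)=B(\theta)+\bar\theta D(\theta)+h_0(z)D^*(\theta)$$

satisfies $F(\theta(\eta))=\Delta(\eta)$ on $\Omega$.

On bounded sets, derivatives of order $j$ are $O(\|z\|^{1-j})$ for $h_0$ and $O(\|z\|^{p-1-j})$ for $D^*$. By Leibniz's rule they are $O(\|z\|^{p-j})$ for the product when $j\le p$. Thus $F$ has locally Lipschitz derivatives of order $p-1$. By (P3) there is a polynomial $P$ of degree at most $K$ within $CK^{-p}$ of $F$ on $[-2R-1,2R+1]^k$.

Replace each monomial of $P$ by the corresponding product of scaled Hermite polynomials. This gives a polynomial $\tilde P$ with $E_\theta\tilde P(Z)=P(\theta)$ and, summing over multi-indices $\nu$,

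$$\operatorname{Var}_\theta\tilde P(Z)=\sum_{1\le|\nu|\le K}\frac{\{\partial^\nu P(\theta)\}^2}{\nu!}\prod_j\Big(\frac{\sigma^2}{w_j}\Big)^{\nu_j}.$$

By (P1), $|\partial^\nu P|\le CK^{2|\nu|}$ on the cube. For $K\ge2$ the criterion $\tilde P(Z_n)$ therefore has

$$\text{bias at most }CK^{-p}\quad\text{and variance at most }e^{CK\log K}\text{ on }\Omega. \tag{4.2}$$

Taking $K=\lceil(C/\varepsilon)^{1/p}\rceil$ completes the proof. □

If the local parameters are unrestricted, a small bias may be unattainable at any finite variance. Let $e_\xi$ be the distance of $\alpha$ from the linear functions of $\phi$, in the supremum norm over $[a,b]\times\Gamma$. The preceding proof shows that $e_\xi>0$.

**Theorem 4.2** *Let $T$ be a criterion with $v(T)<\infty$ that converges and has bias at most $\varepsilon$ for all $(\delta_0,\delta_1)\in\mathbb R^2$ and $(s,\gamma)\in[a,b]\times\Gamma$. Then*

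$$\varepsilon\ge\frac{e_\xi}{8I}\,\limsup_{L\to\infty}\frac{|D(L\mathbf 1)|}L.$$

**Proof.** Define $h$ as in the proof of Theorem 3.1, with $\delta_0=L\ge1$. By (3.3) and Cauchy's estimate on the circle of radius $2L$,

$$|h_j|L^j\le C_TL\,e^{9IL^2/2}\,2^{-j}\qquad(j\ge1).$$

For $K=\lceil8IL^2\rceil$, the sum of these terms over $j>K$ tends to zero as $L\to\infty$. Hence (P1) gives $|h_1|\le(K/L)(\varepsilon+o(1))$, uniformly in $(s,\gamma)$. But $h_1$ is a linear function of $\phi$ minus $\alpha D(L\mathbf 1)$, so $\sup_{s,\gamma}|h_1|\ge e_\xi|D(L\mathbf 1)|$. Divide by $L$ and let $L\to\infty$. □

For the last pair in Example 2.1 this bound is $e_\xi/(4I)$.

## 5 Selection from many trials

Unbiasedness is only a means to an end, so we now bound the performance of arbitrary selection rules. Suppose that $M\ge2$ independent trials share one design and have arbitrary local parameters $\eta_1,\dots,\eta_M\in\Omega$, as in a screen of many weakly active compounds. A rule sees all the data and chooses one candidate for use in every trial.

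With $\bar\Delta=M^{-1}\sum_i\Delta(\eta_i)$, the regret of the rule is

$$\limsup_{n\to\infty}\big\{\bar\Delta_+P(\text{candidate 1 is chosen})+\bar\Delta_-P(\text{candidate 2 is chosen})\big\}.$$

This is the expected excess of the average MSE of the chosen candidate over that of the better one. Let $\rho(M)$ be the infimum over rules of the maximal regret over $\Omega^M$.

Given a criterion with bias at most $\varepsilon$ and variance at most $v^*$ on $\Omega$, one can average it over the trials and choose by the sign. A wrong sign requires an estimation error of at least $|\bar\Delta|$. The portmanteau theorem and Markov's inequality therefore give

$$\rho(M)\le\varepsilon+\sqrt{v^*/M}. \tag{5.1}$$

For a converse, define

$$\omega(M)=\inf_U\Big\{\sup_{\eta\in\Omega}\big|E[UL_\theta]-\Delta(\eta)\big|+\sqrt{\operatorname{Var}U/M}\Big\},$$

where $U$ ranges over the square integrable functions of $G$. Suppose that $|\Delta|\le C_1$ on $\Omega$ and that neither candidate dominates, that is,

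$$\max_\Omega\Delta\ge c_1\quad\text{and}\quad\min_\Omega\Delta\le-c_1\qquad\text{for some }c_1>0. \tag{5.2}$$

We show in the Appendix that

$$\rho(M)\ge\frac{c_1}{24C_1}\,\omega(M)-\frac{C_1}{\sqrt M}. \tag{5.3}$$

### 5.1 A fixed design

**Theorem 5.1** *Fix a design with $k\ge4$ and two candidates that satisfy $p<\infty$ and (5.2). Then, for all large $M$,*

$$c\Big(\frac{\log\log M}{\log M}\Big)^p\le\rho(M)\le C\Big(\frac{\log\log M}{\log M}\Big)^p.$$

**Proof.** Inequality (4.1) was derived from (3.2), so it applies to each $U$ in the definition of $\omega(M)$. Let $K$ be the integer part of a sufficiently large multiple of $\log M/\log\log M$. Then $(C/\sqrt K)^K\le M^{-1/2}$, and hence $\omega(M)\ge cK^{-p}$. The lower bound follows from (5.3).

With a sufficiently small multiple instead, the variance in (4.2) is at most $\sqrt M$. Then (5.1) gives $\rho(M)\le CK^{-p}+M^{-1/4}$. □

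### 5.2 The number of doses

Additional trials thus help very slowly. Additional doses, if well placed, help at a geometric rate.

**Theorem 5.2** *Let $\gamma\in\Gamma$ with $\gamma\ge1$, and define $H$ by (3.4).*

*(i) Consider any design with $k$ doses, and candidates that satisfy (5.2) and $|D(\delta_0\mathbf 1)|\ge c_1$ for some $|\delta_0|\le R$. Then*

$$\rho(M)\ge c\,\frac{e^{-2Hk}}{k^2\log M}-\frac C{\sqrt M}.$$

*(ii) If $\Gamma=\{\gamma\}$, then for every $k$ there is a design with $k$ doses such that, for all candidates satisfying (C3),*

$$\rho(M)\le C\Big(k^2e^{-2Hk}+\frac{\log M}{\sqrt M}\Big).$$

*The constants depend only on $R,a,b,\gamma,f,A$ and, in (i), on $c_1$.*

**Proof.** In both parts let $K$ be an integer of order $\log M$ with $(C/\sqrt K)^K\le M^{-1/2}$.

(i) Let $Q(u)$ be the multiple of $(1-u)\prod_j\{u-y(x_j)\}^2$ whose maximum on $[-1,1]$ is one. It is nonnegative there and has degree $N=2k+1$. By (P1), $Q\ge1/2$ on a subinterval of length $1/(2N^2)$. Since $y$ is a Lipschitz bijection,

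$$\int_0^1Q(y(x))\,dx\ge cN^{-2}.$$

The function $Q\circ y$ vanishes at every dose. By (3.6), the last integral therefore equals $\int\{\alpha-\Pi(\phi)\}\,d\zeta_Q$ for every linear $\Pi$. It follows that $e_\xi\ge ck^{-2}e^{-2Hk}$.

Theorem 3.1 with $r=1$ now gives

$$c_1e_\xi\le(K/R)\{\omega(M)+M^{-1/2}\}.$$

By (C3), $|\Delta|$ is bounded in terms of $R$, $f$ and $A$. The claim follows from (5.3).

(ii) Take the $k$-point Gauss rule for the image of Lebesgue measure under $y$. Use the preimages of its nodes as doses and its weights as the $w_j$. These weights are positive and sum to one, and the rule is exact up to degree $2k-1$. Hence (3.5) yields

$$|\mu-\bar\theta|\le Ck^2e^{-2Hk}\qquad\text{on }\Omega.$$

It remains to estimate $B+\bar\theta D$. Differentiating the normal density gives

$$\bar\theta D(\theta)=E_\theta[\bar Z\,d(Z)]-\sigma^2\,\partial_tD(\theta+t\mathbf 1)\big|_{t=0}.$$

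By (P1), the functional $Q\mapsto Q'(0)$ has norm at most $K$ on polynomials of degree at most $K$. By the theorems of Hahn–Banach and Carathéodory, it equals a finite sum $\sum_l\lambda_lQ(t_l)$ with $|t_l|\le1$ and $\sum_l|\lambda_l|\le K$. As in the proof of Theorem 3.1, $D(\theta+t\mathbf 1)$ is within $(C/\sqrt K)^K$ of its Taylor polynomial of degree $K$ on $[-1,1]$. The criterion

$$d_1(Z_n)^2-d_2(Z_n)^2+\bar Z_n\,d(Z_n)-\sigma^2\sum_l\lambda_l\,d(Z_n+t_l\mathbf 1)$$

therefore has bias at most $C(k^2e^{-2Hk}+K/\sqrt M)$. By (C3) and the Cauchy–Schwarz inequality, $E_\theta d_l(Z)^4\le C$ for $\|\theta\|\le2R+1$. So the variance of the criterion is at most $CK^2$ on $\Omega$, and (5.1) completes the proof. □

For the last pair in Example 2.1 with $R>\sigma$, the constants $A$ and $c_1$ can be chosen independently of the design. For any pair with this property, a known slope $\gamma\ge1$ and $0<r\le1/2$, the smallest number of doses that permits a regret of at most $M^{-r+o(1)}$ is thus

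$$k=(r+o(1))\,\frac{\log M}{2H}.$$

## 6 Discussion

Identifiability at the centre of the local neighbourhood is more than a convenience in the theory of Behl et al. (2014). Near a flat curve the AUC is still estimable at rate $n^{-1/2}$, but no criterion of finite variance compares their narrow and full models without asymptotic bias. When neither model dominates, Theorem 5.1 shows that the obstruction affects every selection rule. The lower bounds already hold for normal errors, and hence for any class of error laws that contains them. The criteria constructed here use $f$ only through $\sigma^2$, which may be replaced by a consistent estimate.

The results have limitations. The sample size tends to infinity before $\varepsilon\to0$ or $M\to\infty$. The constants in Theorems 4.1 and 5.1 depend on the design and can be very small. For example, $a=0.05$, $b=1$ and $\gamma=1$ give $H\approx1.9$, so that $e^{-2Hk}$ falls by a factor of about 50 with each dose. Theorem 5.2 is therefore also a practical remedy. The exponent $2H$ is proved sharp only for a known slope; for an unknown slope we have only the lower bound. Finally, we have treated foci that are linear in the curve. The minimum effective dose is not defined at a flat curve and would need a different formulation.

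## 7 Appendix: Proof of technical results

### 7.1 Proof of (2.4)

We first show that four doses identify a non-flat Hill curve. With $t=\log x$, $m=\log s$ and $\Lambda(u)=e^u/(1+e^u)$, we have $\varphi=\Lambda(\gamma(t-m))$. Dose zero corresponds to $t=-\infty$, where Rolle's theorem remains valid.

Suppose that two non-flat curves agree at four doses. Their derivatives in $t$ then agree at three points. Since $\Lambda'(u)=\{2\cosh(u/2)\}^{-2}$, it follows that $\delta_1\delta_1'>0$ and that

$$|\delta_1\gamma|^{1/2}\cosh\{\gamma'(t-m')/2\}-|\delta_1'\gamma'|^{1/2}\cosh\{\gamma(t-m)/2\}$$

has three zeros. The coefficients of this exponential sum, ordered by exponent, change sign at most twice. By Descartes' rule the sum vanishes identically, so the parameters coincide.

Next, the Jacobian of $\eta\mapsto\theta$ has rank four when $\delta_1\ne0$. With $u=\gamma(t-m)$, a combination of the partial derivatives of the curve has the form $\lambda_0+\lambda_1\Lambda+(\lambda_2+\lambda_3u)\Lambda'$. Its derivative in $u$ is a positive function times

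$$(\lambda+\lambda_2+\lambda_3u)+e^u(\lambda-\lambda_2-\lambda_3u),\qquad\lambda=\lambda_1+\lambda_3.$$

If $\lambda_3\ne0$, this expression has at most three zeros counted with multiplicity. It has the same sign at both ends of the line, so it has at most two. If $\lambda_3=0$, it has at most one zero or vanishes identically. A combination that vanishes at four doses is therefore trivial.

Put $\psi=\phi-\bar\phi\mathbf 1$. The two facts show that $(\pm,s,\gamma)\mapsto\pm\psi/\|\psi\|$ is an injective immersion into the unit sphere of $\{z:\bar z=0\}$. It is thus an embedding of a neighbourhood of any compact range of $(s,\gamma)$. By a partition of unity, the smooth function $\pm(\alpha-\bar\phi)/\|\psi\|$ extends from the image of that range to a smooth function on the sphere. Let $h_0$ be its homogeneous extension of degree one. Then $h_0(\delta_1\psi)=\delta_1(\alpha-\bar\phi)=\mu-\bar\theta$, which is (2.4).

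### 7.2 Proof of (2.5)

Let $d_1$ be the Michaelis–Menten fit. The other model has an intercept, so $d_2(Z+\mathbf 1)=d_2(Z)+1$ almost surely. Suppose that $p=\infty$, and fix $\gamma=1$ and $s\in(a,b)$. By analyticity $D(\delta_0\mathbf 1+t\phi)=0$ for all real $\delta_0$ and $t$. Hence

$$E_{\mathbf 1+t\phi}\,d_1(Z)-E_{t\phi}\,d_1(Z)=1.$$

Let primes denote derivatives in $s$, and let $q_1\phi+q_2\phi'$ be the orthogonal projection of $\mathbf 1$ on the span of $\phi$ and $\phi'$. The coefficients $q_1,q_2$ are rational in $s$.

Near $\phi$ the Michaelis–Menten cone is a smooth surface, and the derivative of its nearest point map at $\phi$ is the projection on this span. Also $|d_1(t\phi+W)-t\alpha|\le C\|W\|$ for every vector $W$, by (2.4). Letting $t\to\infty$, homogeneity and dominated convergence give $q_1\alpha+q_2\alpha'=1$.

Now $\alpha=1-s\ell$ and $\alpha'=(1+s)^{-1}-\ell$, where $\ell=\log(1+1/s)$ is not rational. This forces $q_1=1+s$ and $q_2=-s(1+s)$. The residual of the projection is orthogonal to $\phi$, so

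$$\sum_jw_j\Big\{\frac{x_j}{x_j+s}-\frac{(1+s)x_j^2(x_j+2s)}{(x_j+s)^3}\Big\}=0\qquad(a<s<b).$$

But this rational function has a triple pole at $s=-x_j$ for each dose in $(0,1)$, and such a dose exists because $k\ge4$. The contradiction proves (2.5).

### 7.3 Proof of (3.5) and (3.6)

The substitution $(x,s)\mapsto(x^\gamma,s^\gamma)$ reduces the claims to $\gamma=1$, and it is Lipschitz in $x$ because $\gamma\ge1$. Consider the Schwarz–Christoffel map

$$\vartheta(z)=c_0\int_0^z\{t(1-t)(t+a)(t+b)\}^{-1/2}dt,\qquad\vartheta(1)=\pi.$$

It sends the upper half-plane conformally onto the rectangle $(0,\pi)\times(0,H)$. The interval $[0,1]$ goes to the lower side and $[-b,-a]$ to the upper side. Put $y=\cos\vartheta$. This function is real on the real line outside $[-b,-a]$. By reflection it extends to a conformal map from the Riemann sphere slit along $[-b,-a]$ onto $\mathcal E_{e^H}$. Its restriction to $[0,1]$ is a decreasing Lipschitz bijection onto $[-1,1]$, with $y(0)=1$.

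For $s\in[a,b]$, the function $z/(z+s)$ is an analytic function of $y$ on $\mathcal E_{e^H}$. The map $\vartheta$ is Hölder continuous of order $1/2$ on the closed upper half-plane, so

$$H-\operatorname{Im}\vartheta(z)\le C|z+s|^{1/2}.$$

On the ellipse with $\log\varrho=H-H/(2N)$ we therefore have $|z+s|\ge cN^{-2}$, and so $|z/(z+s)|\le CN^2$. Now (P2) gives (3.5).

For (3.6), put $P=Q\circ y$. By (P1), $|P|\le e^{NH}$ on the slit sphere. Since $P(0)=0$, the function $P(z)/z$ is analytic there and vanishes at infinity. Shrinking the contour in Cauchy's formula to the slit gives

$$P(x)=\int_a^b\frac x{x+s}\,\frac{\operatorname{Im}P(-s+i0)}{\pi s}\,ds,$$

which is (3.6).

### 7.4 Proof of (5.3)

Under $\theta=0$ in all trials, the decision of a rule and the scores converge jointly along a subsequence. By Le Cam's third lemma, the regret is at least that of a randomized rule in the Gaussian experiment with likelihood ratio $L_\theta$ in each trial. It suffices to work in that experiment.

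Replacing $\Delta$ by a general continuous function in the definition of $\omega=\omega(M)$ defines a seminorm on $C(\Omega)$. It is dominated by the supremum norm and vanishes on constants. At the function $\eta\mapsto E[UL_\theta]$ it is at most $(EU^2/M)^{1/2}$. The Hahn–Banach and Riesz theorems therefore give a signed measure $\zeta$ on $\Omega$ with

$$\int\Delta\,d\zeta=\omega,\qquad\|\zeta\|_{TV}\le1,\qquad\zeta(\Omega)=0,\qquad E\Big(\int L_\theta\,d\zeta\Big)^2\le\frac1M.$$

Its positive and negative parts $\zeta_\pm$ have a common mass $m_0\le1/2$.

Put $\kappa=c_1/(3C_1)\le1/3$. Let $\pi_0$ be a unit mass at a point with $\theta=0$, and let $\pi_*$ be a unit mass at a point $\eta_*$. Define the priors

$$\pi_\pm=\kappa\pi_0+\kappa\zeta_\pm+(1-\kappa-\kappa m_0)\pi_*.$$

In the mean of $\Delta$ under $(\pi_++\pi_-)/2$, the first two terms contribute at most $c_1/2$ in modulus, while $\pi_*$ has weight at least $1/2$. By (5.2) and the connectedness of $\Omega$, we can choose $\eta_*$ so that this mean is zero. Then

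$$\int\Delta\,d\pi_\pm=\pm\kappa\omega/2.$$

Draw the $\eta_i$ independently from $\pi_+$ or from $\pi_-$. For one trial, the two mixture densities relative to $\theta=0$ are at least $\kappa$ and differ by $\kappa\int L_\theta\,d\zeta$. Their chi-square divergence is thus at most $\kappa/M$. For $M$ trials it is at most $e^{1/3}-1<1$, so the total variation distance is less than $1/2$. Hence

$$P_+(\text{candidate 1 is chosen})+P_-(\text{candidate 2 is chosen})\ge1/2.$$

Under either prior, the expected distance of $\bar\Delta$ from its mean is at most $C_1/\sqrt M$. The average of the two Bayes regrets is therefore at least $\kappa\omega/8-C_1/\sqrt M$, which proves (5.3).
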